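\documentclass[english,reprint,aip,jcp]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Error scaling of gradient-based probing from
imaginary-frequency Green's functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gradient-based probing estimates local elements of the density matrix
from $S$ random vectors. Wang, Chern, Batista, and Barros found that
its stochastic error scales as $S^{-(d+2)/2d}$ in a $d$-dimensional
metal at zero temperature. We give a short proof, the same in every
dimension, by moving the calculation to imaginary frequency. The upper
bound holds on the infinite lattice for a smooth band whose Fermi
surface has nonzero velocity and Gaussian curvature, and for every
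coloring that separates equal colors by a distance of order $S^{1/d}$.
For a single symmetric, convex Fermi pocket, other than a half-filled
chain, no coloring does better. The free-electron model of the original
analysis is included. For exponentially decaying hopping, the
convergence is exponential in $S^{1/d}$ at finite temperature or in a
gap.
\end{abstract}
\maketitle

\section{Introduction}

Consider independent electrons with single-particle Hamiltonian $H$ at
temperature $T$. We set $k_B=1$ and measure energies from the chemical
potential. The free energy and the density matrix are
\begin{equation}
\Omega=\tr g(H),\qquad f(H)_{ij}=\frac{\partial\Omega}{\partial H_{ji}},
\label{eq:omega}
\end{equation}
where $g(x)=-T\ln(1+e^{-x/T})$ and $f=g'$ is the Fermi function.
Elements $f(H)_{ij}$ between nearby sites determine local charges and
forces. They are hardest to compute for a metal at $T=0$, where the
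decay of $f(H)$ with distance is only algebraic.\cite{Benzi13}

Probing methods recover such elements from the action of a matrix
function on $S$ vectors, one for each color in a coloring of the
sites.\cite{Bekas07,Tang12} Wang, Chern, Batista, and
Barros\cite{Wang18} proposed to probe $\Omega$ and then differentiate
the estimate. Their main result is that the error of this
gradient-based method scales as $S^{-(d+2)/2d}$ for a zero-temperature
metal, and falls exponentially at finite temperature or in an insulator.

Their derivation, in Appendix~E of Ref.~\onlinecite{Wang18}, treats free
electrons on the real energy axis. It reduces the derivative of $g(H)$
to a singular double momentum integral, and finds the asymptotics of
the resulting oscillatory integrals separately for $d=1,2,3$. The
coloring is then modeled by a probability $1/S$, and the exponent is
obtained by dimensional analysis. Later work gives rigorous probing
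bounds for matrix functions that decay exponentially or are well
approximated by polynomials,\cite{Frommer21,Frommer23} decay bounds for
Fr\'echet derivatives,\cite{Schweitzer23} and a Lanczos evaluation of
the gradient.\cite{Singh26} We know of no other derivation of the
metallic exponent.

Here we observe that the error can be bounded with no cancellation at
all on the \emph{imaginary} frequency axis. There the derivative of
$g(H)$ is a single integral over a product of two Green's functions,
and each is a damped wave. Taking absolute values and counting
same-color sites gives the upper bound. The pigeonhole principle gives
the matching lower bound.

The tools are classical. The frequency integral is a form of the
standard representation of the matrix sign function,\cite{Higham08} and
integrating two propagators is familiar from the theory of the RKKY
interaction. The far field of a lattice Green's function goes back at
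least to Koster and to Roth, Zeiger, and Kaplan.\cite{Koster54,Roth66}
Our exponential estimates use the method of Combes and
Thomas.\cite{Combes73} What we add is their use to shorten the error
analysis, and a rigorous treatment of the coloring.

The proof is in Sec.~\ref{sec:analysis}. Appendix~\ref{app:green} is
needed only to pass from free electrons to lattice bands.
Appendix~\ref{app:shuffle} is a supplement on random colorings.

\section{Gradient-based probing}

\subsection{Stochastic error}

Sites are points of $\mathbb{Z}^d$, and $r_{mn}=|m-n|$. Give each site
a color $c(m)\in\{1,\dots,S\}$ and an independent, uniformly random
phase $\zeta_m$, and let $R_{ms}=\delta_{c(m),s}\zeta_m$. The estimator
of Ref.~\onlinecite{Wang18} is
\begin{equation}
f(H)_{ij}\approx\frac{\partial}{\partial H_{ji}}\tr g(H)RR^\dagger .
\end{equation}
Reverse-mode differentiation evaluates all local elements at a cost
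linear in $S$, in the system size, and in the order of the polynomial
used for $g$.\cite{Wang18} Our subject is the stochastic error, with
$g$ exact.

Fix $i$ and $j$, and write
\begin{equation}
K_{mn}=\frac{\partial g(H)_{mn}}{\partial H_{ji}} .
\end{equation}
This means the coefficient of $E_{ji}$ in the derivative of $g(H)_{mn}$
along a Hermitian matrix $E$ supported on the sites $i,j$. Since
$(RR^\dagger)_{mm}=1$, the error $\Delta f$ is the sum of
$K_{mn}\zeta_n\zeta_m^*$ over ordered pairs $m\neq n$ of equal color.
The variables $\zeta_n\zeta_m^*$ are orthonormal and have mean zero.
The estimate is therefore unbiased, with
\begin{equation}
\var[\Delta f]=\sum_{m\neq n}\delta_{c(m),c(n)}\,|K_{mn}|^2 .
\label{eq:var}
\end{equation}
As in Ref.~\onlinecite{Wang18}, we evaluate this sum on the infinite
lattice.

A coloring is \emph{$\ell$-separated} if distinct sites of equal color
have $r_{mn}\ge\ell$. For example, coloring by the residues of the
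coordinates modulo an integer $\ell$ achieves this with $S=\ell^d$.
When we use $\ell$, we assume $\ell\ge\max(1,2r_{ij})$, so that
$f(H)_{ij}$ is a local element. The triangle inequality then gives
\begin{equation}
r_{mj}+r_{ni}\ge\ell/2\quad\text{whenever}\quad r_{mn}\ge\ell .
\label{eq:triangle}
\end{equation}

\subsection{Main result}

By a \emph{regular metal} we mean a translation invariant $H$ with a
smooth, real, periodic dispersion $\xi(k)$ and a nonempty Fermi surface
$F=\{\xi=0\}$. On $F$ we require that the velocity $v=\nabla\xi$ not
vanish and, if $d\ge2$, that the Gaussian curvature not vanish. The
metal has a \emph{single pocket} if, in addition, $\xi$ is even and
each direction is taken by $v$ at exactly one point of $F$.

A band equal to $(k^2-k_F^2)/2$ near the Fermi sea, and positive
elsewhere, has a single pocket in any dimension. So do the
quarter-filled chain and square lattice simulated in
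Ref.~\onlinecite{Wang18}.

The letters $C$ and $\gamma$ denote positive constants that may change
from line to line. They may depend on $H$, $T$, and $i-j$, but not on
$S$, $\ell$, or the coloring. We prove three statements.

(a) \emph{For a regular metal at $T=0$, every $\ell$-separated coloring
satisfies}
\begin{equation}
\var[\Delta f]\le C\,\ell^{-(d+2)} .
\label{eq:upper}
\end{equation}

(b) \emph{If the metal has a single pocket and is not a half-filled
chain, then at $T=0$ every coloring with $S$ colors satisfies}
\begin{equation}
\var[\Delta f]\ge C^{-1}S^{-(d+2)/d} .
\label{eq:lower}
\end{equation}

(c) \emph{Let $H$ be any Hermitian matrix with
$|H_{mn}|\le Ce^{-\gamma r_{mn}}$. If $T>0$, or if $0$ is not in the
spectrum of $H$, every $\ell$-separated coloring satisfies}
\begin{equation}
\var[\Delta f]\le Ce^{-\gamma\ell} .
\label{eq:exp}
\end{equation}

For optimized colorings, $\ell\sim S^{1/d}$, statements (a) and (b)
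give $\var[\Delta f]\sim S^{-(d+2)/d}$. This is Eq.~(33) of
Ref.~\onlinecite{Wang18}. Both also hold in the continuum approximation
of that work, which we specify in Sec.~\ref{sec:green}.

\section{Error analysis}\label{sec:analysis}

\subsection{Imaginary-frequency representation}

At zero temperature $g(x)=(x-|x|)/2$. Insert
$|x|=\pi^{-1}\int x^2(x^2+\omega^2)^{-1}\dd\omega$ and define
$G(\omega)=(\ii\omega-H)^{-1}$. Then
\begin{equation}
g(H)=\frac H2-\frac1{2\pi}\int_{-\infty}^{\infty}
[1-\ii\omega G(\omega)]\,\dd\omega ,
\end{equation}
where $\omega$ and $-\omega$ are always taken together. The derivative
of $G$ along $E$ is $GEG$, so for $(m,n)\ne(j,i)$,
\begin{equation}
K_{mn}=\frac{\ii}{2\pi}\int_{-\infty}^{\infty}
\omega\,G_{mj}(\omega)\,G_{in}(\omega)\,\dd\omega .
\label{eq:K}
\end{equation}

Differentiation under the integral is valid whenever $G_{ii}$ and
$G_{jj}$ are bounded in $\omega$. To see this, let $G_t$ be the Green's
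function of $H+tE$. The difference quotient has integrand
$\omega GEG_t$, and $\|\omega G_t\|\le1$. The column of $G$ at a site
$a$ has squared norm $|\im G_{aa}|/|\omega|$, so
$\|GE\|\le C|\omega|^{-1/2}$. At large frequency the integrand is
$-E/\omega+\mathcal O(\omega^{-2})$, and the first term cancels between
$\pm\omega$. Dominated convergence therefore applies.

\subsection{Spatial decay of the Green's function}\label{sec:green}

In a regular metal $G_{mn}(\omega)=G(m-n,\omega)$, and
$G(x,-\omega)=G(-x,\omega)^*$. We need only the fact that $G$ is a
damped outgoing wave. For $r=|x|\ge1$ and $\omega>0$,
\begin{align}
G(x,\omega)={}&r^{-\frac{d-1}2}\sum_{k}a_k\,
e^{\ii k\cdot x-\omega r/|v(k)|}\nonumber\\
&+\mathcal O\!\left(r^{-\frac{d+1}2}e^{-\gamma\omega r}
+\frac{r^{-(d+3)}}{(1+\omega)^{2}}\right).
\label{eq:wave}
\end{align}
The sum runs over the finitely many $k\in F$ at which $v(k)$ points
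along $x$. The modulus $|a_k|$ is bounded above and away from zero, and
the phase of $a_k$ is locally constant on $F$. At the origin,
$|G(0,\omega)|\le C/(1+|\omega|)$. Appendix~\ref{app:green} proves
these statements.

For free electrons, Eq.~(\ref{eq:wave}) can be read off directly. The
continuum propagator is $-\frac{\ii}{2}(q/2\pi r)^{\nu}H^{(1)}_{\nu}(qr)$,
with $\nu=d/2-1$ and $q=(k_F^2+2\ii\omega)^{1/2}$. The large-argument
form of the Hankel function\cite{DLMF} gives
\begin{equation}
G=\frac{q^{(d-3)/2}}{(2\pi r)^{(d-1)/2}}\,
e^{\ii qr-\ii\pi(d+1)/4}\,[1+\mathcal O(1/r)] .
\label{eq:free}
\end{equation}
For $\omega\le1$ we have $q=k_F+\ii\omega/k_F+\mathcal O(\omega^2)$ and
$\im q\ge\gamma\omega$. For $\omega\ge1$ we have
$\im q\ge\gamma\sqrt\omega$, and $G$ is absorbed by the last remainder.
In both ranges Eq.~(\ref{eq:wave}) follows.

By the continuum approximation we mean that this propagator is used in
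Eq.~(\ref{eq:K}), and that terms with $m=j$ or $n=i$ are omitted. The
propagator is infinite at $r=0$ for $d\ge2$, and
Ref.~\onlinecite{Wang18} likewise disregards short distances. The next
two subsections apply verbatim in this approximation. On the lattice no
term is omitted.

\subsection{Upper bound}

Taking absolute values in Eq.~(\ref{eq:wave}), and using
$\int_0^\infty\omega e^{-\gamma\omega r}\dd\omega=(\gamma r)^{-2}$,
we find
\begin{align}
(1+|\omega|)\,|G(x,\omega)|&\le C(1+r)^{-\frac{d-1}2},\\
\int\frac{|\omega|}{1+|\omega|}\,|G(x,\omega)|\,\dd\omega
&\le Cr^{-\frac{d+3}2}\quad(r\ge1).
\end{align}
Apply the first bound to $G_{mj}$ and the second to $G_{in}$ in
Eq.~(\ref{eq:K}). For $n\ne i$,
\begin{equation}
|K_{mn}|^2\le C\,(1+r_{mj})^{-(d-1)}\,r_{ni}^{-(d+3)} .
\label{eq:Kbound}
\end{equation}
The same holds with the two distances exchanged. It thus suffices to
sum over same-color pairs with $r_{mj}\le r_{ni}$. For these,
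Eq.~(\ref{eq:triangle}) gives $r_{ni}\ge\ell/4$.

Group the pairs into shells $L\le r_{ni}<2L$, where
$L=\ell/4,\ \ell/2,\ \ell,\dots$. Within one shell:
\begin{itemize}
\item The sum of $(1+r_{mj})^{-(d-1)}$ over $r_{mj}<2L$ is at most
$CL$.
\item Each $m$ has at most $C(L/\ell)^d$ partners $n$, because balls of
radius $\ell/2$ about sites of one color are disjoint.
\item The factor $r_{ni}^{-(d+3)}$ is at most $L^{-(d+3)}$.
\end{itemize}
Multiplying and summing the geometric series,
\begin{equation}
\var[\Delta f]\le C\sum_L\frac{L\,(L/\ell)^d}{L^{d+3}}
\le C\ell^{-(d+2)} .
\label{eq:shells}
\end{equation}
This proves (a).

\subsection{Lower bound}

For a single pocket, the sum in Eq.~(\ref{eq:wave}) has one term, at a
point $k(\hat x)$ determined by the direction of $x$. Write its
amplitude and phase as $a_ke^{\ii k\cdot x}=A_xe^{\ii\theta(x)}$ with
$A_x>0$, and let $v_x=|v(k(\hat x))|$. Since $\xi$ is even,
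Eq.~(\ref{eq:K}) becomes
$K_{mn}=-\pi^{-1}\im\int_0^\infty\omega\,G(x,\omega)G(y,\omega)\,\dd\omega$,
with $x=m-j$ and $y=n-i$. If $|x|$ and $|y|$ are both of order $L$,
the integral is elementary:
\begin{equation}
K_{mn}=\frac{-A_xA_y\sin[\theta(x)+\theta(y)]}
{\pi(|x||y|)^{\frac{d-1}2}\bigl(\frac{|x|}{v_x}+\frac{|y|}{v_y}\bigr)^2}
+\mathcal O(L^{-(d+2)}) .
\label{eq:Kasym}
\end{equation}
The leading term has size $L^{-(d+1)}$ unless the sine is small. It is
enough to find $S$ same-color pairs at distance $L\sim S^{1/d}$ for
which it is not.

Choose $k_0\in F$ and a coordinate vector $e$ with
$\sin(2k_0\cdot e)\ne0$. For $d\ge2$ this is possible because $F$ is
infinite. For $d=1$ it is the condition $k_F\ne\pi/2$, which excludes
half filling. Fix $\delta>0$ and a narrow cone about $v(k_0)$ on which
$|\sin(2k(\hat n)\cdot e)|\ge5\delta$.

Variations of $k(\hat x)$ are tangent to $F$, hence orthogonal to $x$,
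so $\nabla\theta(x)=k(\hat x)$. The phase
$\psi(n)=\theta(n-j)+\theta(n-i)$ therefore changes by
$2k(\hat n)\cdot e+\mathcal O(1/|n|)$ between $n$ and $n+e$. Call a
site \emph{good} if $|\sin\psi(n)|\ge2\delta$. Far out in the cone, at
least one of $n$ and $n+e$ is good, because
$|\sin(\alpha-\beta)|\le|\sin\alpha|+|\sin\beta|$. For large $L$ there
are thus at least $L^d/C$ good sites with $L\le|n|\le2L$.

Divide the circle into at most $7/\delta$ arcs of length at most
$\delta$. Sort these good sites into bins, by color and by the arc that
contains $\theta(n-j)$. There are at most $7S/\delta$ bins. Take
$L=C_1S^{1/d}$ with $C_1$ a large constant. Then at least $S$ good
sites $n$ share their bin with some other site $m$. Each such pair has
equal colors, and
\begin{equation}
|\sin[\theta(m-j)+\theta(n-i)]|\ge|\sin\psi(n)|-\delta\ge\delta .
\end{equation}
By Eqs.~(\ref{eq:var}) and (\ref{eq:Kasym}),
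$\var[\Delta f]\ge SL^{-2(d+1)}/C$. This proves (b).

\subsection{Finite temperature and insulators}\label{sec:exp}

Under the hypotheses of (c), $g$ is analytic near the spectrum. For
$T>0$ it is analytic in the strip $|\im z|<\pi T$. For an insulator at
$T=0$ it equals $z$ on one side of the gap and $0$ on the other.
Cauchy's formula, on a fixed contour around the spectrum, gives
\begin{equation}
K_{mn}=\frac1{2\pi\ii}\oint g(z)\,(z-H)^{-1}_{mj}\,(z-H)^{-1}_{in}\,\dd z .
\end{equation}
Following Ref.~\onlinecite{Combes73}, let $W$ be diagonal with
$W_{mm}=e^{\gamma\min(r_{mj},D)}$. The entries of $WHW^{-1}-H$ are
bounded by $|H_{mn}|(e^{\gamma r_{mn}}-1)$. Summing rows and columns
shows that, for small $\gamma$,
\begin{equation}
\|WHW^{-1}-H\|\le C\gamma ,
\label{eq:CT}
\end{equation}
with $C$ independent of $\gamma$ and $D$. For small enough $\gamma$,
then, $W(z-H)^{-1}W^{-1}$ is uniformly bounded on the contour. Letting
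$D\to\infty$ gives $|(z-H)^{-1}_{mj}|\le Ce^{-\gamma r_{mj}}$, and the
other factor is bounded in the same way. Hence
$|K_{mn}|\le Ce^{-\gamma(r_{mj}+r_{ni})}$. With
Eq.~(\ref{eq:triangle}),
\begin{equation}
\var[\Delta f]\le Ce^{-\gamma\ell/2}\sum_{m,n}e^{-\gamma(r_{mj}+r_{ni})},
\end{equation}
and the last sum is finite. This proves (c).

\section{Conclusions}

We have derived the error scaling $S^{-(d+2)/2d}$ for regular metals
with a single pocket, apart from the half-filled chain, and the upper
bound for all regular metals. Equation~(\ref{eq:shells}) also explains
the exponent. In Ref.~\onlinecite{Wang18} the variance per site is
$\ell^{-(d+3)}$ for the free energy and $\ell^{-(d+1)}$ for the
electron number, and the gradient falls midway between them. In our
bound the longer of the two propagators supplies the power $d+3$, and
summing over the endpoint of the shorter one costs a single power of
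$\ell$.

The exception in (b) is real. In the half-filled nearest-neighbor
chain, the sign change $(-1)^m$ reverses $H$ and fixes an on-site
perturbation. The derivative of $|H|$ is therefore odd under this sign
change. For $i=j$ it follows that $K_{mn}=0$ between distinct sites of
one sublattice, and coloring modulo an even $S$ has no error at all.

Some hypothesis on the Fermi surface is also needed in (a), although
Ref.~\onlinecite{Wang18} describes the underlying power law as
universal. Take decoupled metallic chains in $d=2$, away from half
filling, colored by residues modulo $\ell$. If $i$ and $j$ lie on one
chain, then $K$ is supported on that chain, which carries only
$\ell=S^{1/2}$ colors. Statement (b) for $d=1$ gives
$\var[\Delta f]\ge S^{-3/2}/C$, which is much larger than $S^{-2}$.

We do not determine the rate for a fixed coloring when the curvature
vanishes on only part of $F$. If the colors are shuffled at random,
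however, the shape of $F$ plays no role. Appendix~\ref{app:shuffle}
proves the upper bound in that setting, assuming only exponentially
decaying hopping and bounded on-site Green's functions.

\appendix

\section{Green's function of a regular metal}\label{app:green}

Here we prove Eq.~(\ref{eq:wave}) for
\begin{equation}
G(x,\omega)=\int_{[-\pi,\pi]^d}\frac{\dd^dk}{(2\pi)^d}\,
\frac{e^{\ii k\cdot x}}{\ii\omega-\xi(k)} .
\end{equation}
We use the textbook stationary phase formula.\cite{Hormander} Let
$\phi$ be smooth and real, and let $u$ be smooth and supported in a
fixed compact subset of $\mathbb R^{N}$, on which all critical points
$z$ of $\phi$ are nondegenerate. For $r\ge1$,
\begin{equation}
\int ue^{\ii r\phi}=\Bigl(\frac{2\pi}r\Bigr)^{\frac N2}\sum_z
\frac{u(z)e^{\ii r\phi(z)+\ii\pi\sigma_z/4}}{|\det\phi''(z)|^{1/2}}
+\mathcal O\Bigl(\frac{\|u\|}{r^{\frac N2+1}}\Bigr).
\label{eq:sp}
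\end{equation}
Here $\sigma_z$ is the signature of $\phi''(z)$, and $\|u\|$ is the
supremum of $u$ and its derivatives up to a fixed order. The estimate
is uniform over compact smooth families of such phases.

For $\omega\ge1$, every $k$ derivative of $(\ii\omega-\xi)^{-1}$ of
positive order is $\mathcal O(\omega^{-2})$. Integration by parts gives
$G=\mathcal O(\omega^{-2}r^{-(d+3)})$ for $x\ne0$. The wave terms in
Eq.~(\ref{eq:wave}) obey the same bound, and $|G(0,\omega)|\le1/\omega$.
This settles $\omega\ge1$.

For $0<\omega\le1$, take a smooth periodic cutoff $\chi(k)$ that equals
one near $F$ and is supported where $v\ne0$. The part of the integrand
containing $1-\chi$ is smooth uniformly in $\omega$, and contributes
$\mathcal O((1+r)^{-(d+3)})$. In the other part, substitute
\begin{equation}
\frac1{\ii\omega-\xi}=-\ii\int_0^\infty e^{-\omega t-\ii t\xi}\,\dd t .
\end{equation}
If $x=0$, the $k$ integral is $\mathcal O((1+t)^{-2})$ by integration
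by parts, so $G(0,\omega)$ is bounded. Otherwise put $t=r\tau$ to
obtain
\begin{equation}
\frac{-\ii r}{(2\pi)^d}\iint\chi(k)\,e^{-\omega r\tau}
e^{\ii r\phi}\,\dd^dk\,\dd\tau,\quad\phi=k\cdot\hat x-\tau\xi(k).
\label{eq:osc}
\end{equation}

For $\tau$ outside a compact interval $J\subset(0,\infty)$, the
gradient $\nabla_k\phi=\hat x-\tau v$ has length at least $(1+\tau)/C$
on the support of $\chi$. Integration by parts then bounds the $k$
integral by any power of $1/[r(1+\tau)]$. At a cost
$\mathcal O(r^{-(d+3)})$ we may thus insert a cutoff $\eta(\tau)$ that
equals one on $J$ and has compact support in $(0,\infty)$. The
amplitude $u=\chi\eta e^{-\omega r\tau}$ satisfies
$\|u\|\le Ce^{-\gamma\omega r}$.

The critical points of $\phi$ solve $\xi(k)=0$ and $\tau v(k)=\hat x$.
These are the points of $F$ where $v$ points along $x$, with
$\tau=1/|v|$. Taking one axis along $v$, we find
\begin{equation}
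|\det\phi''|=\left|\det\begin{pmatrix}\tau\xi''&v\\v^T&0\end{pmatrix}\right|
=|v|^2\,\bigl|\det(\tau\xi''|_{v^\perp})\bigr|=|v|^2|\kappa| ,
\end{equation}
where $\kappa\neq0$ is the Gaussian curvature ($\kappa=1$ for $d=1$).
The critical points are therefore nondegenerate and finite in number,
and they depend smoothly on $\hat x$. Apply Eq.~(\ref{eq:sp}) in local
charts, with $N=d+1$. The prefactor $r$ in Eq.~(\ref{eq:osc}) turns
$r^{-(d+1)/2}$ into $r^{-(d-1)/2}$, and we obtain Eq.~(\ref{eq:wave})
with
\begin{equation}
a_k=\frac{-\ii\,e^{\ii\pi\sigma_k/4}}{(2\pi)^{(d-1)/2}\,|v|\,|\kappa|^{1/2}} .
\end{equation}
The signature $\sigma_k$ is locally constant, as required.

\section{Shuffled colorings}\label{app:shuffle}

Let $H$ be Hermitian with $|H_{mn}|\le Ce^{-\gamma r_{mn}}$, and let
$T=0$. Suppose that $G_{ii}(\omega)$ and $G_{jj}(\omega)$ are bounded.
Translation invariance is not assumed.

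Tile the lattice with cubes of integer side $\ell$, indexed by
$\mathbb Z^d$. Cubes whose indices agree modulo $2$ share a palette of
$\ell^d$ colors, so $S=(2\ell)^d$. In each cube, distribute the palette
by an independent, uniformly random permutation. We claim that the
average over colorings satisfies
\begin{equation}
\langle\var[\Delta f]\rangle\le CS^{-(d+2)/d} .
\label{eq:shuffle}
\end{equation}
The coloring is $\ell$-separated, and two distinct sites share a color
with probability at most $\ell^{-d}$. By Eq.~(\ref{eq:var}), it
suffices to show that $\|K\|_\ell\le C/\ell$, where
$\|K\|_\ell^2=\sum_{r_{mn}\ge\ell}|K_{mn}|^2$.

Take $W$ as in Sec.~\ref{sec:exp}, with
$\gamma=\gamma_0\min(|\omega|,1)$ and $\gamma_0$ so small that the
right side of Eq.~(\ref{eq:CT}) is at most $|\omega|/2$. Let $e_j$ be
the unit vector at $j$. The vector $u=WGe_j$ solves
$(\ii\omega-WHW^{-1})u=e_j$. Pairing with $u$ and taking imaginary
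parts gives
\begin{equation}
\|u\|^2\le2|G_{jj}|/|\omega| ,
\end{equation}
now in the Euclidean norm. For $|\omega|\ge1$ it follows that
$\|u\|\le C/|\omega|$, and then from the equation for $u$ that
$\|u-e_j/\ii\omega\|\le C\omega^{-2}$. The same bounds hold for the row
$G_{in}$, weighted about $i$.

Let $D\to\infty$. Pairs with $r_{mn}\ge\ell$ obey
Eq.~(\ref{eq:triangle}) and exclude $(m,n)=(j,i)$. Therefore
\begin{equation}
\|\omega G_{mj}G_{in}\|_\ell\le
\begin{cases}Ce^{-\gamma_0|\omega|\ell/2}&|\omega|\le1,\\
C\omega^{-2}e^{-\gamma_0\ell/2}&|\omega|\ge1 .\end{cases}
\end{equation}
The integral of the right side over $\omega$ is at most $C/\ell$.
Equation~(\ref{eq:K}) and the triangle inequality give
$\|K\|_\ell\le C/\ell$, which proves Eq.~(\ref{eq:shuffle}).

\end{document}
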